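# Convergence of Gaussian Processes with State-Dependent Noise at Every Length Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the algorithm of Menner and Berntorp, which learns a function and its state-dependent noise variance by alternating between two Gaussian processes (GPs). Its convergence was known when the kernel matrix is the identity and the prior noise level $\sigma_0^2$ dominates all squared measurements. We remove both conditions for large data sets, under smoothness and excitation assumptions that allow closed-loop data. For every fixed length scale and all $\sigma_0^2\in[1/N,N^a]$ with $a<1/3$, the unmodified algorithm keeps its variances positive and converges geometrically to a uniformly consistent limit. The exponent $1/3$ is sharp. For fixed $\sigma_0^2$ and a class of entire functions, the contraction factor is at most $N^{-1+o(1)}$, as is the distance between the learned mean and that of a GP that knows the noise. For arbitrary data, we prove convergence when the off-diagonal row sums of the kernel matrix are at most $(1+\sigma_0^2)/10$ and the squared measurements are at most $1+\sigma_0^2$. Stable oscillations show that $1/10$ cannot be replaced by $42$.

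## I. Introduction

A chance-constrained controller needs a model of the dynamics and a reliable estimate of its uncertainty, and GP regression can supply both [1]. For noise that varies with the state, Menner and Berntorp [2] fit a *posterior-GP* to the measurements and a *prior-GP* to the squared residuals, and then iterate. Their Theorem 1 proves convergence when $\sigma_0^2\ge\max_i(y^i)^2$ and the kernel matrix is replaced by the identity. Under this replacement, no sample influences any other. This paper analyzes the coupled iteration.

### A. Motivating Example

The coupling can change the behavior of the algorithm. Place one input at the origin and ten at each of two points $\pm x$ with kernel value $k(0,x)=0.8$. Let $\sigma_0^2=1$ and let all measurements be zero, so that the condition of [2] on $\sigma_0^2$ holds. Formula (23) in the Appendix gives a learned noise variance of about $-0.052$ at the origin. The reason is that the prior-GP fits a constant, and its fit overshoots between the two clusters. A general convergence result must therefore restrict the data or the coupling.

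### B. Contributions and Approach

We improve [2, Theorem 1] in two ways, without changing the algorithm.

Theorem 1 treats data from the Gaussian noise model of [2]. It gives convergence at every fixed length scale, with no relation required between $\sigma_0^2$ and the measurements. It also identifies the limit and the largest growth exponent of $\sigma_0^2$ for which these conclusions hold. The proof uses the fact that each GP responds to a change in the other mainly through a sum weighted by the noise. Such sums are small, uniformly over all changes.

Theorem 2 makes no probabilistic assumption. It contains [2, Theorem 1] as the case of zero coupling, and it determines the admissible coupling up to an absolute constant for every $\sigma_0^2$.

### C. Related Works

*GPs with input-dependent noise:* The two-GP model goes back to [3], which uses sampling. Alternating point estimates appear in [4], [5] and recently in [6], where convergence is monitored numerically. A different, convex estimator is proposed in [7]. Uniform error bounds for heteroscedastic GP Q-learning are proved in [8] for variances assigned before the outcome is observed. In contrast, the variances here are repeatedly re-estimated from the same outcomes. To our knowledge, [2] gives the only earlier convergence theorem for this iteration.

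*Iterated weighted regression:* The closest statistical result is due to Jiang, Luan and Wang [9]. For independent subjects, a finite-dimensional mean and boundedly many covariance parameters, they prove linear convergence with probability tending to one, and an efficient limit. We follow their principle that the iteration contracts for large samples. The weak mutual dependence of mean and variance estimates is also classical [10], [11]. Compared with [9], both of our unknowns are functions, the inputs may be adaptive, and the variance update does not preserve positivity.

*Tools for kernel regression:* We use the self-normalized inequality of Abbasi-Yadkori [12] as stated in [13], products of kernels [14], and the Gaussian kernel basis of [15]. Our log-determinant estimate uses a finite-rank splitting as in [16].

### D. Preliminaries and Notation

Let $\mathcal X\subset\mathbf R^n$ be compact. Let $k$ be a continuous positive semidefinite kernel with $k(x,x)=1$ and reproducing kernel Hilbert space $H$. The kernel of [2] is
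$$k(x,w)=\exp(-l|x-w|^2),\qquad l>0.\tag{1}$$
The kernel matrix of the inputs $x^1,\dots,x^N$ is $K$, and $k_{x,X}$ is the row vector with entries $k(x,x^i)$. In the parametrization (1), the regime $K\to I$ of [2] corresponds to $l\to\infty$ with distinct inputs.

Products and quotients of functions or vectors are pointwise, and $\circ$ is the Hadamard product of matrices. The norm $\|\cdot\|_\infty$ is the supremum over $\mathcal X$ for functions, the maximum norm for vectors, and the largest absolute row sum for matrices. We write $\langle u,v\rangle_N=\sum_i u(x^i)v(x^i)$ with norm $\|\cdot\|_N$, and use the same notation for vectors. For $\mu\in(0,1]$ and $u\in H$, define
$$\|u\|_\mu^2=\|u\|_N^2+\mu\|u\|_H^2,\qquad \tau=\sup_{\|u\|_\mu\le1}\|u\|_\infty,\qquad \|z\|_*=\sup_{\|u\|_\mu\le1}|\langle z,u\rangle_N|.\tag{2}$$
Then $\|z\|_*\le\|z\|_N$, and testing with $k(x,\cdot)$ gives $\tau^2\ge1/(N+1)$. The parameter $\mu$ is used only in the analysis. Throughout, $s:=\sigma_0^2>0$.

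## II. Problem Statement

### A. Stochastic Control Formulation

As in [2], each component of the residual between a system and its nominal model has the form
$$y^i=h(x^i)+\epsilon^i,\qquad \epsilon^i\mid\mathcal F_{i-1}\sim\mathcal N\big(0,g(x^i)\big).\tag{3}$$
Here $(\mathcal F_i)$ is a filtration, the state-control pair $x^i\in\mathcal X$ is $\mathcal F_{i-1}$-measurable, and $\epsilon^i$ is $\mathcal F_i$-measurable. Inputs may thus depend on earlier noise through feedback. The unknown functions $h,g$ are continuous, with $0<g_-\le g\le g_+$.

### B. Gaussian-Process Regression

The goal is to learn $h$ and $g$ from the first $N$ samples. For the asymptotic results we take $\mathcal X=[-1,1]^n$, put $m=\lceil\log N\rceil$, and divide $\mathcal X$ into $M=(4nm^2)^n$ congruent cubic cells. We call the inputs *exciting* if there are $c_1,c_2>0$ such that, almost surely for all large $N$, every cell $Q$ satisfies
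$$c_1N/M\le\#\{i\le N:x^i\in Q\}\le c_2N/M.\tag{4}$$

*Remark 1 (Excitation):* Condition (4) holds if, for a fixed lag $r$, the conditional density of $x^i$ given $x^1,\dots,x^{i-r}$ lies between two positive constants. This follows from Azuma's inequality on each residue class modulo $r$ and the Borel–Cantelli lemma. Independent uniform inputs are a special case.

## III. Mathematical Formulation of the Coupled Gaussian Processes

### A. Posterior-GP

For data $z\in\mathbf R^N$ and a noise variance function $d$, the GP mean is
$$(\mathcal P_dz)(x)=k_{x,X}(K+D)^{-1}z,\qquad D=\operatorname{diag}(d(x^i)).\tag{5}$$
If $d>0$, the reproducing property gives the normal equation
$$\langle (z-\mathcal P_dz)/d,\,u\rangle_N=\langle\mathcal P_dz,u\rangle_H\qquad\text{for all }u\in H.\tag{6}$$
The posterior-GP has mean $\lambda=\mathcal P_dy$. The *oracle* $\lambda_{\rm or}=\mathcal P_gy$ uses the true variance.

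### B. Prior-GP

Given $\lambda$, the prior-GP has mean $\mathcal G(\lambda)=\mathcal P_s\big((y-\lambda)^2-s\big)$. The resulting variance estimate is $s+\mathcal G(\lambda)$.

### C. Iterative Algorithm

Algorithm 1 of [2] starts from $\gamma_0=0$ and repeats
$$d_j=s+\gamma_j,\qquad\lambda_{j+1}=\mathcal P_{d_j}y,\qquad\gamma_{j+1}=\mathcal G(\lambda_{j+1}).\tag{7}$$
A *fixed point* is a pair $(\lambda,d)$ with $\lambda=\mathcal P_dy$ and $d=s+\mathcal G(\lambda)$.

## IV. Theoretical Properties of the Algorithm

Lemma 1 controls the noise. Lemma 2 proves convergence for any kernel and sample size, provided one quantity $\eta$ is small. Lemma 3 estimates $\eta$ for the kernel (1), which leads to Theorem 1. Theorem 2 then treats arbitrary data. Complete proofs are in the Appendix.

Fix $N$, $\mu\in(0,1]$ and $\delta\in(0,1)$. For each $f\in\{h,g,1\}$, fix any nonrandom approximant $\tilde f\in H$, with error $e_f=f-\tilde f$. Define
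$$\begin{aligned}
L&=\log(4N/\delta),\qquad J=\log\det(I+K/\mu)+\log\det(I+N(K\circ K)/\mu^2),\\
B&=L\sqrt{J+L},\qquad A_f=\|e_f\|_N+\|e_f\|_\infty/\tau+\sqrt{1+s}\,\|\tilde f\|_H,\\
R&=B+A_h+A_g+sA_1,\qquad\eta=\tau R.
\end{aligned}\tag{8}$$
In Lemmas 1 and 2, the positive constants $c,C$ depend only on $g_-$ and $g_+$.

**Lemma 1.** *Under (3), with probability at least $1-\delta$, we have $\max_i(\epsilon^i)^2\le CL$ and*
$$\|\epsilon^2-g\|_*\le CB,\qquad\|w\epsilon\|_*\le CB\|w\|_\infty\quad\text{for }w\in\{1,\ 1/g,\ e_g/g^2,\ e_1/g^2\},\tag{9a}$$
$$\|\xi v\|_*\le C\tau B\|v\|_\mu\quad\text{for all }v\in H\text{ and }\xi\in\{\epsilon,\ \epsilon/g^2,\ \epsilon^2-g\}.\tag{9b}$$

*Proof (sketch):* The first line is a self-normalized bound for $k$. The second is the same bound for $k^2$, whose space contains products of elements of $H$.

**Lemma 2.** *On the event of Lemma 1, the following holds for every $s\ge\mu$ with $\eta\le c$. The iteration (7) is well defined, and $g/2\le d_j\le2g$ on $\mathcal X$ for all $j\ge1$. There is a fixed point $(\lambda_\star,d_\star)$ with*
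$$\|\lambda_j-\lambda_\star\|_\infty\le(C\eta)^{2j-1},\qquad\|d_j-d_\star\|_\infty\le(C\eta)^{2j}\qquad(j\ge1),\tag{10a}$$
$$\|\lambda_\star-h\|_\infty+\|d_\star-g\|_\infty\le C\eta,\qquad\|\lambda_\star-\lambda_{\rm or}\|_\infty\le C\eta^2,\tag{10b}$$
*where $C\eta\le1/2$. No other fixed point satisfies both $g/2\le d\le2g$ and $\|\lambda-h\|_\infty\le c$.*

*Proof (sketch):* The first iterate lies in an invariant ball, on which each half of (7) has Lipschitz constant $O(\eta)$.

Let $W^\beta$ be the $L^2$-Sobolev space of order $\beta$ on $[-1,1]^n$. Let $\mathcal E$ be the class of real functions with an entire extension satisfying $|f(z)|\le Ce^{C|z|^2}$ on $\mathbf C^n$ for some $C$. This class contains all polynomials and trigonometric polynomials. In the next two results, constants and $o(1)$ terms may depend on the fixed problem parameters, but not on $s$.

**Lemma 3.** *Consider the kernel (1), inputs satisfying (4), and $\mu=1/N$. For large $N$,*
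$$\tau\le C(\log N)^n/\sqrt N,\qquad J\le C(\log N)^{n+1}.$$
*Each $f\in W^\beta$ with $\beta>n$ has a nonrandom approximant with*
$$\|\tilde f\|_H\le N^{o(1)},\qquad\tau\|e_f\|_N+\|e_f\|_\infty\le(\log N)^{n-\beta+o(1)}.$$
*Each $f\in\mathcal E$ has one with $\|\tilde f\|_H\le N^{o(1)}$ and $\|e_f\|_\infty\le N^{-1+o(1)}$.*

*Proof (sketch):* Up to a negligible error, elements of $H$ are a Gaussian times a polynomial of logarithmic degree.

**Theorem 1.** *Consider the kernel (1) with any fixed $l>0$. Let the data follow (3) with exciting inputs, and let $h,g\in W^\beta$ with $\beta>n$.*

*(a) Fix $0<a<1/3$. Almost surely, for all large $N$ and simultaneously for all $s\in[1/N,N^a]$, all conclusions of Lemma 2 hold with*
$$\eta\le(\log N)^{n-\beta+o(1)}+(1+s)^{3/2}N^{-1/2+o(1)}\longrightarrow0.\tag{11}$$
*If $h,g\in\mathcal E$, the first term can be omitted.*

*(b) Let $s=N^a$ with $1/3<a<1$. Almost surely,*
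$$\min_{i\le N}d_1(x^i)\le-N^{(3a-1)/2-o(1)}\longrightarrow-\infty.$$
*The same bound holds for the variance of every fixed point with $\|\lambda-h\|_\infty\le1$.*

*Proof (sketch):* Part (a) combines the lemmas. For (b), the variance estimate contains the term $s(1-\mathcal P_s1)$. This term is large on average in absolute value but has a much smaller mean, so it takes large negative values.

*Remark 2 (Choice of the prior):* Since (a) is simultaneous in $s$, the level may be chosen from the data. This includes $s=\max_i(y^i)^2=O(\log N)$, the smallest choice allowed in [2]. Part (b) shows that a larger level is not always safer.

For arbitrary data, we measure the coupling by $\rho=\max_i\sum_{i'\ne i}|k(x^i,x^{i'})|$.

**Theorem 2.** *(a) For any kernel and any data, suppose that*
$$\|y\|_\infty^2\le1+s,\qquad\rho\le(1+s)/10.\tag{12}$$
*Then the vectors $(d_j(x^i))_i$ remain in the box $\mathcal B=\big[\tfrac{8s^2}{9(1+s)},\,2s\big]^N$. They converge to the unique fixed point in $\mathcal B$, and each step multiplies the error in the maximum norm by at most $0.9$. If $\rho=0$, the iteration converges for all $y$ and all $s>0$.*

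*(b) Consider the kernel (1). For all $l,s,\varepsilon_0>0$, there is a nonempty open set of data sets with $\|y\|_\infty<\varepsilon_0$ and $\rho\le42(1+s)$ on which (7) is well defined and approaches a cycle of period exactly two.*

*Proof (sketch):* Part (a) bounds the Jacobian on $\mathcal B$. Part (b) tunes the motivating example until $K+D$ is nearly singular at every second step.

*Remark 3 (Comparison):* The setting of [2, Theorem 1] is $\rho=0$ and $\|y\|_\infty^2\le s$. Condition (12) can be checked beforehand and can be met at any length scale by increasing $s$. By (b), the condition $\|y\|_\infty^2\le s$ alone is insufficient at every length scale.

## V. Analytical Examples

This section applies Theorem 1, with fixed $s$, to the two models simulated in [2].

### A. Illustrative Estimation Example

Let $h(x)=0.5(\cos x+1)$ and $g(x)=0.19x+0.1$, with independent uniform inputs on $[0,10]$. After rescaling the interval, $h,g\in\mathcal E$. Hence $\|d_j-d_\star\|_\infty\le N^{-j(1-o(1))}$, and both $h$ and $g$ are learned uniformly with error at most $N^{-1/2+o(1)}$. The learned mean is within $N^{-1+o(1)}$ of the oracle mean, which is the benchmark in [2, Fig. 3].

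### B. Application to Stochastic Control

The friction model has $h(v)=v+\sin3v$ and $g(v)=0.8\max(0,v)+0.2$, with uniform inputs on $[-1,1]$. Despite its kink, $g\in W^\beta$ for every $\beta<3/2$, so Theorem 1 applies.

The controller uses the predictive variance $\Lambda(x)=d_\star(x)+1-k_{x,X}(K+D_\star)^{-1}k_{x,X}^T$. The variational formula for the GP variance gives
$$0\le\Lambda(x)-d_\star(x)=\sup\{u(x)^2:\langle u/d_\star,u\rangle_N+\|u\|_H^2\le1\}\le C\tau^2.$$
Since $\tau\le\eta$, (10b) shows that $\mathcal N(\lambda_\star(x),\Lambda(x))$ is within $C\eta$ of $\mathcal N(h(x),g(x))$ in total variation, uniformly on $\mathcal X$. A one-step chance constraint imposed at level $p_x$ under the learned model therefore holds at level $p_x-C\eta$ under the true one.

## VI. Conclusions

This paper proved convergence of the two-GP iteration with a full kernel matrix. For data from the noise model, the contraction factor tends to zero and the limit is consistent. For arbitrary data, the admissible coupling is of order $1+\sigma_0^2$. Theorem 1 is asymptotic and keeps the length scale fixed, and we do not claim that its smoothness condition is optimal.

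## Appendix: Proofs

### Proof of Lemma 1

We use [13, Theorem 1], combined with the Cauchy–Schwarz inequality. Let $k'$ be a continuous kernel with space $H'$ and matrix $K'$, and fix $t>0$. Let $\xi^i$ be $\mathcal F_i$-measurable, and centered and $\sigma$-sub-Gaussian given $\mathcal F_{i-1}$. With probability at least $1-\delta'$, all $u\in H'$ satisfy
$$\langle\xi,u\rangle_N^2\le\sigma^2\big(\log\det(I+K'/t)+2\log(1/\delta')\big)\big(\|u\|_N^2+t\|u\|_{H'}^2\big).\tag{13}$$

For nonrandom $w$, the sequence $w\epsilon$ qualifies with $\sigma=\sqrt{g_+}\|w\|_\infty$. To treat $\epsilon^2-g$, put $\chi=\epsilon^2/g$ and
$$\xi'=g\big(\min(\chi,2L)-\mathbb E\min(\chi,2L)\big).$$
Each $\chi^i$ is conditionally $\chi^2_1$, so $\xi'$ qualifies with $\sigma=g_+L$ by Hoeffding's lemma. Since $\Pr(\chi^i>t)\le e^{-t/2}$, we have $\max_i\chi^i\le2L$ with probability at least $1-\delta/4$. On that event,
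$$|\epsilon^2-g-\xi'|=g\,\mathbb E(\chi-2L)_+\le2g_+e^{-L}\le g_+/N.$$
Replacing $\xi'$ by $\epsilon^2-g$ thus changes $\langle\xi',u\rangle_N$ by at most $g_+\|u\|_N$.

Take $\delta'=\delta/16$, so that $\log(1/\delta')\le2L$. Five applications of (13) with $k'=k$ and $t=\mu$ give (9a). For (9b), take $k'=k^2$ and $t=\mu^2/N$. If $u,v\in H$, then $\|uv\|_{H'}\le\|u\|_H\|v\|_H$ by [14]. Hence
$$\|uv\|_N^2+t\|uv\|_{H'}^2\le(\tau^2+1/N)\|u\|_\mu^2\|v\|_\mu^2\le3\tau^2\|u\|_\mu^2\|v\|_\mu^2.$$
Three more applications give (9b). The total failure probability is less than $\delta$. ∎

### Proof of Lemma 2

Assume $\eta\le c\le1$. We decrease $c$ finitely many times below.

*Basic estimates:* By (9b),
$$\|\epsilon u\|_N^2=\langle gu,u\rangle_N+\langle(\epsilon^2-g)u,u\rangle_N\le C\|u\|_\mu^2$$
for $u\in H$. By duality,
$$\|\epsilon z\|_*\le C\|z\|_N\qquad\text{for all }z\in\mathbf R^N.\tag{14}$$

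Let $E_d(w)=\langle w/d,w\rangle_N+\|w\|_H^2$. For $f\in H$ and $w=\mathcal P_dz-f$, equation (6) gives
$$E_d(w)=\langle(z-f)/d,w\rangle_N-\langle f,w\rangle_H.$$
We have $\|w\|_H^2\le E_d(w)$ and $\|w\|_\mu^2\le sE_s(w)$. If $g/2\le d\le2g$, we also have $\|w\|_\mu^2\le CE_d(w)$. For such $d$, it follows that
$$\|\mathcal P_sz-f\|_\mu\le\|z-f\|_*+\sqrt s\|f\|_H,\qquad\|\mathcal P_dz-f\|_\mu\le C\big(\|(z-f)/d\|_*+\|f\|_H\big).\tag{15}$$
Let $d'$ also lie between $g/2$ and $2g$, and put $w=\mathcal P_dy-\mathcal P_{d'}y$. Subtracting the two normal equations gives $E_d(w)=\langle(y-\mathcal P_{d'}y)(1/d-1/d'),w\rangle_N$. Thus
$$\|\mathcal P_dy-\mathcal P_{d'}y\|_\mu\le C\big\|(d-d')(y-\mathcal P_{d'}y)/(dd')\big\|_*.\tag{16}$$

Finally, let $\lambda,\lambda'\in H$, $e=h-\lambda$ and $e'=h-\lambda'$. The squared residuals differ by $(2\epsilon+e+e')(\lambda'-\lambda)$. By (9b) and (15) with $f=0$,
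$$\|\mathcal G(\lambda)-\mathcal G(\lambda')\|_\mu\le\big(C\eta+\|e\|_\infty+\|e'\|_\infty\big)\|\lambda-\lambda'\|_\mu.\tag{17}$$

*Initialization:* Since $y-\tilde h=\epsilon+e_h$, (15) and (9a) show that $\lambda_1=\mathcal P_sy$ and $\lambda_{\rm or}$ are within $C_0R$ of $\tilde h$ in $\|\cdot\|_\mu$, for some $C_0=C_0(g_-,g_+)$. Define
$$\mathcal U=\{\lambda\in H:\|\lambda-\tilde h\|_\mu\le(C_0+1)R\}.$$
For $\lambda\in\mathcal U$, the error $e=h-\lambda$ satisfies $\|e\|_N\le CR$ and $\|e\|_\infty\le C\eta$.

*Positivity:* Let $\lambda\in\mathcal U$, $d=s+\mathcal G(\lambda)$ and $\tilde\gamma=\tilde g-s\tilde1$. Then
$$(y-\lambda)^2-s-\tilde\gamma=(\epsilon^2-g)+2\epsilon e+e^2+(e_g-se_1).$$
Each term has $\|\cdot\|_*$-norm at most $CR$, by (9a), (14), the bound $\|e^2\|_N\le C\eta R$, and (8), respectively. Also $\sqrt s\|\tilde\gamma\|_H\le R$. Hence (15) gives $\|\mathcal G(\lambda)-\tilde\gamma\|_\mu\le CR$. Now
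$$d-g=(\mathcal G(\lambda)-\tilde\gamma)-e_g+se_1,\qquad\|e_g\|_\infty+s\|e_1\|_\infty\le\eta.$$
Together with (9a) and (9b), this yields
$$\|d-g\|_N\le CR,\qquad\|d-g\|_\infty\le C\eta,\qquad\|\epsilon(d-g)/g^2\|_*\le C\eta R.\tag{18}$$
For small $c$ we obtain $g/2\le d\le2g$. Therefore $\Psi(\lambda)=\mathcal P_{s+\mathcal G(\lambda)}y$ is defined on $\mathcal U$.

*Invariance:* Suppose that $d,d'$ are uniformly within $C\eta$ of $g$ and that $\mathcal P_{d'}y\in\mathcal U$. Then
$$(y-\mathcal P_{d'}y)/(dd')=\epsilon/g^2+\epsilon b_1+b_2,\qquad\|b_1\|_\infty+\|b_2\|_\infty\le C\eta.$$
By (16) and (14),
$$\|\mathcal P_dy-\mathcal P_{d'}y\|_\mu\le C\|\epsilon(d-d')/g^2\|_*+C\eta\|d-d'\|_N.\tag{19}$$
Taking $d'=g$ and using (18), we get, for small $c$,
$$\|\Psi(\lambda)-\lambda_{\rm or}\|_\mu\le C\eta R\le R.\tag{20}$$
Thus $\Psi(\mathcal U)\subset\mathcal U$.

*Contraction:* By invariance, (19) also applies to $d'=s+\mathcal G(\lambda')$ with $\lambda'\in\mathcal U$. In this case $d-d'\in H$, so (9b) and (17) give
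$$\|\Psi(\lambda)-\Psi(\lambda')\|_\mu\le C\eta\|d-d'\|_\mu\le C\eta^2\|\lambda-\lambda'\|_\mu.$$
The ball $\mathcal U$ is complete because $\|\cdot\|_\mu$ is equivalent to $\|\cdot\|_H$. Banach's theorem gives a fixed point $\lambda_\star\in\mathcal U$ with $\|\lambda_j-\lambda_\star\|_\mu\le CR(C\eta^2)^{j-1}$. Multiplying by $\tau$ and using (17), (18) and (20) proves (10).

*Uniqueness:* Let $(\lambda,d)$ be a fixed point with $g/2\le d\le2g$ and $\|\lambda-h\|_\infty\le c$. Apply (16) with $d'=d_\star$, then (14) and (17). This gives
$$\|\lambda-\lambda_\star\|_\mu\le C\|d-d_\star\|_N\le C(\eta+c)\|\lambda-\lambda_\star\|_\mu.$$
For small $c$, this forces $\lambda=\lambda_\star$ and hence $d=d_\star$. ∎

### Proof of Lemma 3

By [15], the functions
$$\phi_\alpha(x)=\big((2l)^{|\alpha|}/\alpha!\big)^{1/2}x^\alpha e^{-l|x|^2},\qquad\alpha\in\mathbf N_0^n,$$
form an orthonormal basis of $H$. The multinomial theorem gives
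$$\sum_{|\alpha|\ge m}\phi_\alpha(x)^2=e^{-2l|x|^2}\sum_{p\ge m}\frac{(2l|x|^2)^p}{p!}\le\frac{(2ln)^m}{m!}=:\zeta^2.$$
The number $\zeta$ decays faster than every power of $N$.

*Bound on $J$:* Split $K=K_1+K_2$ into the positive semidefinite contributions of $|\alpha|<m$ and $|\alpha|\ge m$. Then $K_1$ has rank at most $m^n$ and trace at most $N$, while $\operatorname{tr}K_2\le N\zeta^2$. Hence
$$\log\det(I+N^3K)\le m^n\log(1+N^4)+N^4\zeta^2.$$
The same argument applies to $K\circ K$, which is the kernel matrix for $2l$.

*Bound on $\tau$:* Write $u\in H$ as $e^{-l|x|^2}P+u'$ with $\deg P<m$ and $\|u'\|_\infty\le\zeta\|u\|_H$. Markov's polynomial inequality bounds each partial derivative of $P$ by $m^2\|P\|_\infty$. Cells have side $1/(2nm^2)$, so $|P|\ge\|P\|_\infty/2$ on a cell $Q$ containing a maximizer of $|P|$. Thus $\|u\|_\infty\le C\inf_Q|u|+C\zeta\|u\|_H$. By (4),
$$\|u\|_\infty\le C\Big(\frac MN\sum_i|u(x^i)|^r\Big)^{1/r}+C\zeta\|u\|_H,\qquad r=1,2.\tag{21}$$
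The case $r=2$ gives $\tau\le C\sqrt{M/N}+C\zeta\sqrt N$, as required.

*Approximation in $\mathcal E$:* Put $F=e^{l|x|^2}f$. For a polynomial $P=\sum c_\alpha x^\alpha$, the function $\tilde f=e^{-l|x|^2}P$ satisfies
$$\|\tilde f\|_H^2=\sum c_\alpha^2\,\alpha!\,(2l)^{-|\alpha|}.$$
If $f\in\mathcal E$, then $F\in\mathcal E$. Cauchy's estimate on the polydisc of radius $\sqrt{|\alpha|}$ bounds the Taylor coefficients of $F$ by $C^{|\alpha|+1}|\alpha|^{-|\alpha|/2}$. Let $P$ consist of the terms of degree below $p=\lceil2\log N/\log\log N\rceil$. Since $\alpha!\le|\alpha|^{|\alpha|}$,
$$\|\tilde f\|_H\le C^p=N^{o(1)},\qquad\|e_f\|_\infty\le C^pp^{-p/2}=N^{-1+o(1)}.$$

*Approximation in $W^\beta$:* Extend $F$ to a Sobolev function of order $\beta$ with compact support in $(-2,2)^n$. Substitute $[x]^i=2\cos\vartheta_i$ in each coordinate. This map is a local diffeomorphism over the support, so the result is a periodic Sobolev function of order $\beta$ that is even in each variable.

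Truncate its Fourier series at order $p=\lfloor\log N/(\log\log N)^2\rfloor$ in each variable. This gives a polynomial $P(x)$ with bounded coefficients in the Chebyshev basis of $[-2,2]^n$, so $|c_\alpha|\le C^p$. Hence $\|\tilde f\|_H^2\le C^pp^{np}=N^{o(1)}$. Parseval's identity and the Cauchy–Schwarz inequality give, on $\mathcal X$,
$$\|e_f\|_{L^2}\le Cp^{-\beta},\qquad\|e_f\|_\infty\le Cp^{n/2-\beta},\qquad\|e_f\|_{W^\beta}\le C.$$
On a cell $Q$ of side $b=1/(2nm^2)\le1/p$, the scaled Sobolev embedding reads
$$\sup_Qe_f^2\le Cb^{-n}\big(\|e_f\|_{L^2(Q)}^2+b^{2\beta}|e_f|_{W^\beta(Q)}^2\big),$$
where $|\cdot|_{W^\beta(Q)}$ is the top-order seminorm. Summing over the cells and using (4) gives $\|e_f\|_N^2\le CNp^{-2\beta}$. The bound on $\tau$ completes the proof. ∎

### Proof of Theorem 1

*Part (a):* Take $\mu=1/N$, $\delta=N^{-2}$ and the approximants of Lemma 3, using $1\in\mathcal E$. The event of Lemma 1 does not involve $s$. By the Borel–Cantelli lemma, it holds almost surely for all large $N$. Lemma 3 gives
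$$\tau B\le N^{-1/2+o(1)},\qquad\tau sA_1\le(1+s)^{3/2}N^{-1/2+o(1)},$$
$$\tau(A_h+A_g)\le(\log N)^{n-\beta+o(1)}+(1+s)^{1/2}N^{-1/2+o(1)}.$$
The logarithmic term is absent if $h,g\in\mathcal E$. This proves (11), and Lemma 2 applies.

*Part (b):* Put $\psi=1-\mathcal P_s1$ and $\bar\psi=N^{-1}\sum_i|\psi(x^i)|$. The function $\mathcal P_s1$ minimizes $\|1-u\|_N^2+s\|u\|_H^2$ over $H$. Using (6) and comparing with $\tilde1$, we get
$$\sum_i\psi(x^i)=\|\psi\|_N^2+s\|\mathcal P_s1\|_H^2\le\|e_1\|_N^2+s\|\tilde1\|_H^2\le sN^{o(1)}.$$
Thus the sample mean of $\psi$ lies in $[0,N^{a-1+o(1)}]$, and $\|\mathcal P_s1\|_H\le N^{o(1)}$. Applying (21) with $r=1$ to $\tilde1-\mathcal P_s1=\psi-e_1$ gives
$$\|\psi\|_\infty\le N^{o(1)}(\bar\psi+1/N).$$

Next we bound $\bar\psi$ from below. By (6), $\mathcal P_s1=s^{-1}\sum_i\psi(x^i)k(\cdot,x^i)$. Write $[x^i]^1$ for the first coordinate of $x^i$. For $t\in[0,1]$,
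$$e^{lt^2}=e^{lt^2}\psi(t,0,\dots,0)+\frac1s\sum_i\psi(x^i)\,e^{2lt[x^i]^1-l|x^i|^2}.$$
Take the divided difference of even order $p$ at the nodes $0,1/p,\dots,1$. For a smooth $F$, it equals $F^{(p)}(t')/p!$ for some $t'\in[0,1]$, and its absolute value is at most $((2p)^p/p!)\max|F|\le(2e)^p\max|F|$. The Taylor coefficients of $e^{lt^2}$ are nonnegative, so
$$\frac{l^{p/2}}{(p/2)!}\le e^l(2e)^p\|\psi\|_\infty+\frac{N\bar\psi}{s}\,\frac{e^{2l}(2l)^p}{p!}.$$
Choose an even $p\sim(1-a)\log N/\log\log N$. Then $C^p=N^{o(1)}$, $p!=N^{1-a+o(1)}$ and $(p/2)!=N^{(1-a)/2+o(1)}$. The inequality becomes $N^{(a-1)/2-o(1)}\le\bar\psi+1/N$, so $\bar\psi\ge N^{(a-1)/2-o(1)}$.

The sample mean of $\psi$ is therefore $o(\bar\psi)$. The negative part of $\psi$ has sample mean $(1/2-o(1))\bar\psi$, so some input satisfies $\psi(x^i)\le-\bar\psi/3$.

Finally, for any $\lambda$,
$$s+\mathcal G(\lambda)=s\psi+\mathcal P_s\big((y-\lambda)^2\big).$$
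By (15), $\|\mathcal P_sz\|_\infty\le\tau\|z\|_N\le N^{o(1)}\|z\|_\infty$, and Lemma 1 gives $\|y\|_\infty=O(\sqrt{\log N})$. The last term is thus at most $N^{o(1)}$ in absolute value if $\lambda=\mathcal P_sy$ or $\|\lambda-h\|_\infty\le1$. At the input found above, $s\psi\le-N^{(3a-1)/2-o(1)}$. This term dominates because $a>1/3$. ∎

### Proof of Theorem 2

We identify $d$ with its vector of values at the inputs. Put
$$\nu=1+s,\qquad S=K(K+sI)^{-1},\qquad\alpha=(K+D)^{-1}y,\qquad r=y-K\alpha=D\alpha.$$
Then (7) reads $d_{j+1}=T(d_j)$ with $d_0=s\mathbf1$. The map and its Jacobian are
$$T(d)=s\mathbf1+S(r^2-s\mathbf1),\qquad T'(d)=2S\operatorname{diag}(r)K(K+D)^{-1}\operatorname{diag}(\alpha).\tag{22}$$

*Part (a), invariance:* Let $\theta=s/\nu$. Since $\|K-I\|_\infty\le\nu/10$, a Neumann series gives $(K+sI)^{-1}=(I+F)/\nu$ with $\|F\|_\infty\le1/9$. Thus $S=I/\nu-\theta F$, and
$$T(d)=s\theta\mathbf1+r^2/\nu+\theta F(s\mathbf1-r^2).$$
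For $d\in\mathcal B$, each entry $d^i$ satisfies
$$1+d^i\ge1+\tfrac89s\theta=\nu\big(1-\theta+\tfrac89\theta^2\big)\ge\tfrac{23}{32}\nu.$$
Hence $\|(K-I)(I+D)^{-1}\|_\infty\le16/115$. It follows that $(K+D)^{-1}=(I+D)^{-1}(I+F')$ with $\|F'\|_\infty\le b-1$, where $b=115/99$.

Put $t_i=d^i/(1+d^i)$. Then $|r^i|\le bt_i\sqrt\nu$, and $t_i^2\nu\le4s^2(1+s)/(1+2s)^2\le s$. Therefore $0\le(r^i)^2\le2s$. Every entry of $T(d)$ thus lies between $\frac89s\theta$ and $\frac{10}9s\theta+2s(1-\theta)\le2s$. So $T(\mathcal B)\subset\mathcal B$, and $d_0\in\mathcal B$.

*Part (a), contraction:* We have $K(K+D)^{-1}=I-\operatorname{diag}(t_i)(I+F')$. Row $i$ of $\operatorname{diag}(r)K(K+D)^{-1}$ therefore has absolute sum at most
$$b\sqrt\nu\,t_i\big(1-(2-b)t_i\big)\le\frac{b\sqrt\nu}{4(2-b)}.$$
Moreover, $\|\alpha\|_\infty\le b\sqrt\nu/(1+\frac89s\theta)$. Since $s\le1+s\theta$, we also have $\nu\|S\|_\infty\le1+s/9\le\frac{10}9(1+\frac89s\theta)$. Multiplying these bounds gives
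$$\|T'(d)\|_\infty\le\frac{5b^2}{9(2-b)}=\frac{66125}{73953}<0.9.$$
Banach's theorem applies on the convex set $\mathcal B$. The functions $\lambda_j$ and $\gamma_j$ then converge by continuity of (5).

If $\rho=0$, each entry follows the scalar map $d\mapsto\big(s^2+(y^i)^2d^2/(1+d)^2\big)/\nu$. This map is continuous, positive, bounded and nondecreasing on $[0,\infty)$. Its orbits are monotone and converge.

*Part (b), inputs:* Choose an even integer $N'\in[40\nu,42\nu]$. Place one input at the origin and $N'/2$ *outer* inputs at each of two points $\pm x$. Then $\rho\le N'\le42\nu$. The value $q=k(0,x)$ can be any number in $(0,1)$. Put $\kappa=(1+q^4)/2$.

Let $V$ be the space of vectors that are constant on the outer inputs. In the coordinates (outer value, central value), $K$ acts on $V$ as
$$\begin{pmatrix}N'\kappa&q\\N'q&1\end{pmatrix}.$$
The determinant of $K+sI$ on $V$ is $\Delta=N'(\kappa-q^2)+s(N'\kappa+\nu)$, where $\kappa-q^2=(1-q^2)^2/2$. We can write $T(d)=d^\circ+Sr^2$, where $d^\circ=s^2(K+sI)^{-1}\mathbf1$ has the values
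$$d_{\rm out}=s^2(\nu-q)/\Delta>0,\qquad d_{\rm cen}=s^2\big(s-N'(q-\kappa)\big)/\Delta.\tag{23}$$
On $V$, the matrix $S$ acts as
$$\frac1\Delta\begin{pmatrix}N'(\kappa-q^2)+sN'\kappa&sq\\sN'q&N'(\kappa-q^2)+s\end{pmatrix},\tag{24}$$
which has positive entries.

*Part (b), a singular matrix:* The matrix $A(q)=K+\operatorname{diag}(d^\circ)$ extends continuously to $q=0$, where it is positive definite by (23). Now take $q=1-t$ with $t=s/(10\nu)$. Then $N't\ge4s$ and $q-\kappa\ge t-3t^2\ge0.7t$. Also $\kappa-q^2\le2t^2\le s/50$, which gives $\Delta\le1.1N's$. The vector $w\in V$ with values $(-1/N',1)$ satisfies
$$\begin{aligned}
w^TAw&=(\kappa-2q+1)+\frac{s^2}\Delta\Big(\frac{s+t}{N'}+s-N'(q-\kappa)\Big)\\
&\le3t^2+\frac{s^2}{\Delta}(1.03s-0.7N't)\le3t^2-\frac{0.44\,s^2N't}{\Delta}\le0.3st-0.4st<0.
\end{aligned}$$
Hence there is a smallest $q_*\in(0,1)$ at which $A$ is singular. We have $A(q)\succ0$ for $q<q_*$ and $A(q_*)\succeq0$.

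Let $\varepsilon>0$ be the least eigenvalue of $A(q)$, with unit eigenvector $v$. Along a sequence $q\uparrow q_*$, we have $\varepsilon\to0$ and $v\to v_*$, a unit null vector of $A(q_*)$. The space $V^\perp$ is invariant under $A$ and consists of vectors supported on the outer inputs, so $A\succeq d_{\rm out}I$ there. Thus $v_*\in V$. Its outer value is nonzero, since otherwise $A(q_*)v_*$ would have outer value $\pm q_*$. By (24), the vector
$$z=S(q_*)\big(d^\circ(q_*)\,v_*\big)^2$$
has positive entries. Put $d^\bullet=d^\circ(q_*)+z$. Then $K(q_*)+\operatorname{diag}(d^\bullet)\succ0$.

*Part (b), the cycle:* Choose the measurements $y=\varepsilon v$. Fix a small closed Euclidean ball $U$ around $d^\bullet$ that excludes $d^\circ(q_*)$ and on which $(K+D)^{-1}$ is uniformly bounded for $q$ near $q_*$. By (22), on $U$ and at $d_0=s\mathbf1$,
$$T(d)=d^\circ(q)+O(\varepsilon^2),\qquad T'(d)=O(\varepsilon^2).$$
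Let $W$ be the closed ball of radius $\varepsilon^{3/2}$ around $d^\circ(q)$. On $W$, for small $\varepsilon$, we have $\|(K+D)^{-1}\|_2\le2/\varepsilon$ and $\alpha=v+O(\sqrt\varepsilon)$. Hence, uniformly on $W$,
$$T(d)\to d^\bullet,\qquad T'(d)=O(1/\varepsilon).$$

Fix $q$ far enough along the sequence. Then $\varepsilon<\varepsilon_0$, the balls are disjoint, and
$$T(d_0)\in\operatorname{int}W,\qquad T(W)\subset\operatorname{int}U,\qquad T(U)\subset\operatorname{int}W,\qquad\max_U\|T'\|_2\,\max_W\|T'\|_2<1.$$
The second iterate of $T$ is thus a contraction of $W$. The odd iterates converge in $W$, and the even iterates converge in $U$. With $U$ and $W$ fixed, these strict conditions persist under small changes of the inputs and measurements, which gives the open set. ∎
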